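\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\pmo}{\{-1,1\}}
\DeclareMathOperator{\corr}{corr}

\title{Superlinear wire lower bounds over Boolean inputs for ReLU networks of every constant depth with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an explicit Boolean function requires a superlinear number of wires (equivalently, of parameters) in ReLU networks of every constant depth. Nothing is assumed about the weights, the precision or the architecture, and piecewise polynomial activations are allowed as well. The function tests whether $x_1+x_1x_2+\dots+x_1x_2\cdots x_n$ is divisible by $3$, for $x\in\pmo^n$. Writing $\alpha_2=\log$, $\alpha_3=\log^*,\dots$ for the inverse Ackermann hierarchy, our main results are the following.
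\begin{itemize}
\item A network of depth $d$ needs $\Omega(n\,\alpha_{d+1}(n))$ wires to predict this function better than a constant does, even by a margin of $2^{-\Omega(n/\log n)}$. The same number of wires is needed for the word problem of every finite non-nilpotent group.
\item The bound is tight up to a constant factor in the depth. In particular, the least depth at which $O(n)$ wires suffice is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function.
\end{itemize}
The main new tool is a dimension-free inequality: the binary exponents of any $s$ real polynomials of bounded degree on the Boolean cube have joint R\'enyi entropy $O(s)$, for a fixed order less than one. It also yields a linear lower bound for decision trees with polynomial threshold queries, where communication complexity loses a logarithm.
\end{abstract}

\section{Introduction}

How many parameters does a deep neural network need in order to compute a given Boolean function? We study this question for circuits built from the ReLU gate,
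\[
x\mapsto\max\{0,\,b+\langle w,x\rangle\},
\]
with a linear threshold (LTF) gate at the output. The weights and biases are arbitrary real numbers.

Mukherjee and Basu~\cite{MB} began the search for lower bounds against such circuits on Boolean inputs. They wanted to understand the role of depth, and how much ReLU gates gain over LTF gates. They proved an almost linear bound for one hidden layer with unrestricted weights, and exponential bounds for deep circuits whose bottom layer is severely restricted. For circuits that are both deep and unrestricted, the best bound we know for a function in $\mathsf P$ is the linear bound of Vardi, Reichman, Pitassi and Shamir~\cite{VRPS} on the number of gates. For wires, a linear bound says no more than that the input must be read. Stronger bounds are known for threshold, ReLU or sigmoid circuits of depth two or three, with weight restrictions at depth three~\cite{KW,Wil,LRWW}. At larger depths they are known when the inputs are real~\cite{Saf}, or when the output is an exact real number~\cite{KM}.

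For LTF circuits the situation is better. Impagliazzo, Paturi and Saks~\cite{IPS} showed that parity needs superlinearly many wires at every constant depth; see~\cite{CSS,KKL,ZL} for later developments. These proofs do not carry over to analog gates. Li, Reichman, Williams and Wu~\cite{LRWW} observed that sigmoid circuits compute every symmetric function in depth three with $O(n)$ wires, and the same is true of ReLU circuits. The simulation of ReLU circuits by LTF circuits due to Maass~\cite{Maa} does not help either, since it increases the size polynomially.

We prove a counterpart of the Impagliazzo--Paturi--Saks theorem for ReLU circuits. To our knowledge it is the first superlinear wire lower bound for a single-output Boolean function in $\mathsf P$ that holds for these circuits at every constant depth, even if the weights are required to be small integers. The closest earlier work is that of Kouck\'y, Pudl\'ak and Th\'erien~\cite{KPT} (see also~\cite{CGPT}). They combined the theory of superconcentrators~\cite{DDPW,Pud} with communication complexity to obtain bounds of inverse Ackermann type for $\mathsf{ACC}^0$ circuits recognizing regular languages. We take from them the plan of isolating the inputs from one another by removing a few gates. In their setting a removed gate passes on a bounded number of bits. In ours a single gate can pass on the whole input, and most of our work goes into dealing with this.

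Throughout, a circuit is a directed acyclic graph, and connections may skip layers. Its \emph{wires} are its edges, and its \emph{depth} is the length of a longest path. ``Depth $d$'' means depth at most $d$. We assume that every gate lies on a path from an input to the output, so there are no more gates than wires. Logarithms are to base $2$, and $\E$ and $\PP$ refer to the uniform distribution unless we say otherwise.

\section{Statement and discussion of results}

\paragraph{Real values on wires.} The following simple fact shows why the hard functions used for LTF circuits are of no use here. It is the ReLU version of the observation in~\cite{LRWW}, and is proved in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
Every symmetric Boolean function of $s$ bits has a ReLU circuit of depth $3$ with at most $3s$ wires.
\end{lemma}

A wire lower bound for ReLU circuits of all constant depths therefore applies also to circuits that freely mix threshold gates, modular gates and other symmetric gates. Our lower bounds hold in a still larger model.

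\begin{definition}[Gates of degree $D$]
A gate of degree $D$ forms a real affine combination $t$ of the values on its incoming wires, called its \emph{pre-activation}. It outputs $P_1(t)$ if $t>0$ and $P_0(t)$ if $t\le0$. Here $P_0,P_1$ are real polynomials of degree at most $D$, which may differ from gate to gate. A \emph{circuit of degree $D$} consists of such gates, and its output gate is an LTF gate with values in $\pmo$.
\end{definition}

ReLU, leaky ReLU, linear and LTF gates all have degree $1$. An activation with $q$ polynomial pieces is a sum of $O(q)$ gates of this kind, so allowing it changes the number of wires by a factor $O(q^2)$.

\begin{definition}[The Ackermann hierarchy]
For integers $x\ge1$ let $A_1(x)=2x$ and $A_{i+1}(x)=A_i^{(x)}(1)$, where the superscript denotes iteration. These functions are increasing in $x$ and nondecreasing in $i$, and $A_2(x)=2^x$. Put
\[
\alpha_i(n)=\min\{x\ge1: A_i(x)\ge n\},\qquad \alpha(n)=\min\{i\ge 1:A_i(i)\ge n\}.
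\]
\end{definition}

\begin{definition}[The hard function]
For $x\in\pmo^n$ let
\[
S(x)=x_1+x_1x_2+\dots+x_1x_2\cdots x_n .
\]
Put $f_n(x)=1$ if $S(x)\equiv0\pmod3$, and $f_n(x)=-1$ otherwise.
\end{definition}

By Horner's rule, $f_n$ asks whether the composition of the permutations $z\mapsto x_i(1+z)$ of $\Z/3\Z$ fixes $0$. It is thus a word problem in the symmetric group $S_3$, and defines a regular language. The constant $-1$ agrees with $f_n$ on a fraction $\frac23\pm O(2^{-n})$ of the inputs.

\paragraph{Lower and upper bounds.} Our main theorem says that a circuit with few wires does essentially no better than this constant.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $D\ge1$. For all sufficiently large $n$, every circuit $C$ of depth $d$ and degree $D$ with at most $n\,\alpha_{d+1}(n)/20$ wires satisfies
\[
\PP[C(x)=f_n(x)]\le\tfrac23+2^{-n/\log n}.
\]
More precisely, there is an absolute constant $c$ with the following property. Put $\Delta=(D+1)^{2d}$, let $w\ge2^{c\Delta}$ be an integer, and let $n\ge M:=A_{d+1}(18w)$. If $C$ has at most $wn$ wires, then $\PP[C(x)=f_n(x)]\le\frac23+2^{-wn/M}$.
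\end{theorem}

The slowly growing functions in this theorem are necessary. Combining Lemma~\ref{lem:sym} with a prefix construction in the style of Chandra, Fortune and Lipton~\cite{CFL} gives the following upper bound (Appendix~\ref{app:upper}).

\begin{prop}\label{prop:upper}
For every $i\ge1$, the function $f_n$ has a ReLU circuit of depth $6i$ with at most $9i\,n\,\alpha_i(n)$ wires. It also has a ReLU circuit of depth $O(\alpha(n))$ with $O(n)$ wires.
\end{prop}

\begin{corollary}\label{cor:depth}
The least depth of ReLU circuits that compute $f_n$ with $O(n)$ wires is $\Theta(\alpha(n))$. Moreover, for every fixed $d\ge 2$, depth $6d+12$ needs asymptotically fewer wires for $f_n$ than depth $d$ does.
\end{corollary}

For comparison, $S(y_1,y_1,y_1,\dots,y_m,y_m,y_m)\equiv1-y_1\cdots y_m\pmod 3$, so parity is a projection of $f_{3m}$. LTF circuits for $f_n$ with $O(n)$ wires thus need depth $\Omega(\log\log n)$~\cite{IPS,ZL}. Replacing LTF gates by ReLU gates lowers this depth to $\Theta(\alpha(n))$, but no choice of weights makes it constant.

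Multiplication in a finite group is a standard test of whether a network can track a state~\cite{LAGKZ}, and our lower bound holds for it quite generally. For a finite group $G$ let $G_\infty$ be the last term of its lower central series. It is trivial exactly when $G$ is nilpotent.

\begin{theorem}\label{thm:groups}
Fix $d\ge2$, $D\ge1$ and a finite group $G$, and let $n$ be sufficiently large. Let $C$ be a circuit of depth $d$ and degree $D$, with at most $n\,\alpha_{d+1}(n)/20$ wires, whose input is a word $x\in G^n$. Each letter may be encoded by a real vector in any way. Then for all $y,y'$ in the same coset of $G_\infty$,
\[
\bigl|\,\E[C(x)\mid x_1\cdots x_n=y]-\E[C(x)\mid x_1\cdots x_n=y']\,\bigr|\le2^{-n/\log n}.
\]
\end{theorem}

So such a circuit cannot decide whether $x_1\cdots x_n=1$ in any non-nilpotent group. For the alternating group on five points, its output is almost independent of the product.

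\paragraph{Handling unrestricted weights.} We will restrict a circuit to $m$ variables and write it as a short signed sum of intersections of $\delta m$ polynomial threshold functions of bounded degree. Here $\delta$ is small, but for a circuit with $O(n)$ wires it is a constant. The usual tool against polynomial threshold functions is the multiparty protocol of Nisan~\cite{Nis}, improved by Viola~\cite{Vio}. It spends $\Theta(\log m)$ bits on each threshold, which is too much: we need a cost that does not grow with $m$ at all. The logarithm is spent on locating the leading binary digit of the value of a polynomial. We show that on the cube this location carries only a bounded amount of information, in a strong sense.

For an integer $\Delta\ge1$ we always write
\[
k=\Delta+1,\qquad\gamma=\frac1{4k\,8^k}.
\]

\begin{theorem}\label{thm:exp}
Let $p_1,\dots,p_s$ be real polynomials of degree at most $\Delta$ on $\pmo^m$, with $s\ge 1$. Put $V_j(x)=\lfloor\log|p_j(x)|\rfloor\in\Z\cup\{-\infty\}$ and $V=(V_1,\dots,V_s)$. Then
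\[
\sum_v\PP[V=v]^{1-\gamma}\le(16/\gamma)^s.
\]
\end{theorem}

For $F:\pmo^m\to\mathbb C$ define
\[
\corr_\Delta(F)=\sup_q\bigl|\E\,F(x)e^{iq(x)}\bigr|,
\]
where $q$ ranges over the real polynomials of degree at most $\Delta$. A \emph{condition of degree $\Delta$} is an inequality $p(x)>0$ or $p(x)\le0$, where $p$ is such a polynomial.

\begin{theorem}\label{thm:ptf}
Let $R\subseteq\pmo^m$ be the set of points satisfying $s\ge1$ given conditions of degree $\Delta$. If $|F|\le1$, then
\[
\bigl|\E\,F\,\one_R\bigr|\le(19/\gamma)^s\,\corr_\Delta(F)^{\gamma/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:trees}
For every $\Delta$ there is $\delta>0$ such that, for large $n$, a decision tree of depth at most $\delta n$ that queries conditions of degree $\Delta$ agrees with $f_n$ on at most a fraction $\frac23+2^{-\delta n}$ of the inputs.
\end{corollary}

For $\Delta=1$, a linear lower bound for an explicit function is due to Gr\"oger and Tur\'an~\cite{GT}. For $\Delta\ge2$, the protocols of~\cite{Nis,Vio} give $\Omega(n/\log n)$.

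Our circuit bounds concern wires and do not give a superlinear bound on gates. They do not cover sigmoid or softmax gates. We also leave open the case of nilpotent groups that are not abelian.

\section{Binary exponents of polynomials (Proof of Theorems~\ref{thm:exp} and~\ref{thm:ptf})}

We use two standard inequalities. Let $\chi:[m]\to[k]$ be a colouring of the coordinates, and let $x^0,x^1\in\pmo^m$ be independent and uniform. The \emph{box} that they span has the $2^k$ corners
\[
x^\omega=\bigl(x_i^{\omega_{\chi(i)}}\bigr)_{i\in[m]},\qquad\omega\in\{0,1\}^k .
\]
Write $|\omega|=\sum_t\omega_t$, and let $\mathcal C$ denote complex conjugation. Applying the Cauchy--Schwarz inequality once for each colour~\cite{BNS,VW} gives, for every $\chi$ and every $F:\pmo^m\to\mathbb C$,
\begin{equation}\label{eq:cs}
|\E F|^{2^k}\le\E\prod_\omega\mathcal C^{|\omega|}F(x^\omega).
\end{equation}
A monomial of degree at most $\Delta=k-1$ misses some colour. Hence every polynomial $p$ of degree at most $\Delta$ satisfies
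\begin{equation}\label{eq:box}
\sum_\omega(-1)^{|\omega|}p(x^\omega)=0.
\end{equation}

Call a pair $(x,y)$ \emph{$\rho$-correlated} if $x$ is uniform and, independently for each $i$, the bit $y_i$ copies $x_i$ with probability $\rho$ and is a fresh uniform bit otherwise. The two-function hypercontractive inequality~\cite[Chapter 10]{OD} gives $\PP[x\in X,y\in Y]\le(\PP[X]\PP[Y])^{1/(1+\rho)}$ for all $X,Y\subseteq\pmo^m$. In particular,
\begin{equation}\label{eq:hyp}
\PP[x\in X,\ y\in Y]\le\bigl(\PP[X]\,\PP[Y]\bigr)^{\frac12+\frac1{4k}}\qquad\text{if }0\le\rho\le1-\tfrac1k.
\end{equation}

The idea of the proof is as follows. By~\eqref{eq:box}, each polynomial has almost the same exponent at some two corners of any box. If the colouring is random, then by~\eqref{eq:hyp} two corners are unlikely to share much information. To compare these two facts we measure how much information each exponent contributes.

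\begin{proof}[Proof of Theorem~\ref{thm:exp}]
For $0\le j\le s$ put
\[
\mu_j(x)=\PP_y\bigl[V_1(y)=V_1(x),\dots,V_j(y)=V_j(x)\bigr],
\]
so that $\mu_0=1$. For $1\le j\le s$ let $\lambda_j(x)=\lfloor\log(\mu_{j-1}(x)/\mu_j(x))\rfloor$, a nonnegative integer. For $\lambda\in\Z_{\ge0}^s$ let $\Omega_\lambda$ be the set of $x$ with $\lambda_j(x)=\lambda_j$ for all $j$. Write $\lambda(J)=\sum_{j\in J}\lambda_j$ and $|\lambda|=\lambda([s])$. Then
\begin{equation}\label{eq:mu}
\mu_s(x)\ge2^{-|\lambda|-s}\qquad\text{for }x\in\Omega_\lambda .
\end{equation}

\begin{claim}\label{cl:small}
For every $J\subseteq[s]$ and $v\in(\Z\cup\{-\infty\})^J$, the set $X_v=\{x\in\Omega_\lambda:V_J(x)=v\}$ has probability at most $2^{-\lambda(J)}$.
\end{claim}

\begin{proof}
For $j\in J$ let $E_j$ be the event that $V_j(x)=v_j$ and $\lambda_j(x)=\lambda_j$. It is determined by $V_1(x),\dots,V_j(x)$. Condition on $V_1(x),\dots,V_{j-1}(x)$, and let $\pi$ be the conditional probability that $V_j(x)=v_j$. When $V_j(x)=v_j$ we have $\lambda_j(x)=\lfloor\log(1/\pi)\rfloor$. So the conditional probability of $E_j$ is either $0$, or is $\pi$ with $\pi\le2^{-\lambda_j}$. Multiplying these bounds in increasing order of $j$ proves the claim.
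\end{proof}

\begin{claim}\label{cl:omega}
$\PP[\Omega_\lambda]\le2^{s+1}\,2^{-2\gamma|\lambda|}$.
\end{claim}

\begin{proof}
Take a random box whose colouring $\chi$ is also uniformly random. By~\eqref{eq:cs}, all its corners lie in $\Omega_\lambda$ with probability at least $\PP[\Omega_\lambda]^{2^k}$.

Fix $j$. By~\eqref{eq:box}, the largest of the numbers $|p_j(x^\omega)|$ is at most $2^k$ times the second largest. So there are $\omega\ne\omega'$ and $a_j\in\{0,\dots,k\}$ with $V_j(x^\omega)=V_j(x^{\omega'})+a_j$, where $-\infty+a_j=-\infty$. There are fewer than $4^k$ ordered pairs $(\omega,\omega')$. Hence for every box there are $\omega\ne\omega'$, a set $J$ with $\lambda(J)\ge|\lambda|/4^k$, and a vector $a\in\{0,\dots,k\}^J$ such that
\begin{equation}\label{eq:tie}
V_J(x^\omega)=V_J(x^{\omega'})+a .
\end{equation}
There are at most $4^k(k+2)^s$ such tuples $(\omega,\omega',J,a)$. Fix one of them. The pair $(x^\omega,x^{\omega'})$ is $\rho$-correlated, where $\rho\le1-1/k$ is the fraction of colours on which $\omega$ and $\omega'$ agree. By~\eqref{eq:hyp} and Claim~\ref{cl:small}, the probability that both corners lie in $\Omega_\lambda$ and satisfy~\eqref{eq:tie} is at most
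\[
\sum_v\bigl(\PP[X_{v+a}]\PP[X_v]\bigr)^{\frac12+\frac1{4k}}
\le2^{-\lambda(J)/(2k)}\sum_v\sqrt{\PP[X_{v+a}]\PP[X_v]}\le2^{-\lambda(J)/(2k)} .
\]
The last step is the Cauchy--Schwarz inequality, since the sets $X_v$ are disjoint and $v\mapsto v+a$ is a bijection. A union bound now gives
\[
\PP[\Omega_\lambda]^{2^k}\le4^k(k+2)^s\,2^{-|\lambda|/(2k4^k)} .
\]
Both $4^k$ and $k+2$ are at most $2^{2^k}$, so the claim follows on taking $2^k$-th roots.
\end{proof}

By~\eqref{eq:mu}, Claim~\ref{cl:omega} and the inequality $1-2^{-\gamma}\ge\gamma/2$,
\[
\sum_v\PP[V=v]^{1-\gamma}=\E\,\mu_s(x)^{-\gamma}
\le2^{s+1+\gamma s}\sum_\lambda2^{-\gamma|\lambda|}
\le\frac{8^s}{(1-2^{-\gamma})^s}\le(16/\gamma)^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptf}]
On a finite set, $p\le0$ is equivalent to $\eta-p>0$ for a small $\eta>0$. So we may assume that $R=\{p_1>0,\dots,p_s>0\}$. Let $\varepsilon\in(0,1]$ be any number with $\varepsilon\ge\corr_\Delta(F)$.

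Let $\psi$ be the continuous function that vanishes outside $[\frac12,2]$, equals $1$ at $1$, and is linear on $[\frac12,1]$ and on $[1,2]$. Then $\sum_{v\in\Z}\psi(t/2^v)=\one_{t>0}$. Also $\psi(t)=T(t-1)+\frac12T(t-\frac32)$ with $T(t)=\max\{0,1-2|t|\}$, and $T$ is the Fourier transform of a probability density (the Fej\'er kernel). Thus $\psi(t)=\int e^{i\theta t}\,d\nu(\theta)$ for a complex measure $\nu$ of total variation at most $3/2$. For $v\in\Z^s$ put
\[
\Psi_v(x)=\prod_{j=1}^s\psi\bigl(p_j(x)/2^{v_j}\bigr).
\]
Then $\Psi_v\ge0$ and $\sum_v\Psi_v=\one_R$. Every real linear combination of the $p_j$ has degree at most $\Delta$, so $|\E F\Psi_v|\le(3/2)^s\varepsilon$.

Call $v\in\Z^s$ \emph{heavy} if $\PP[V=v]\ge\sqrt\varepsilon$. Let $U$ be the union of the sets $v+\{0,1\}^s$ over all heavy $v$, so that $|U|\le2^s/\sqrt\varepsilon$, and let $\Psi=\sum_{v\in U}\Psi_v$. Then $0\le\Psi\le\one_R$. If $x\in R$, then $\Psi_v(x)\ne0$ only for $v\in V(x)+\{0,1\}^s$. Hence $\Psi(x)=1$ whenever $x\in R$ and $V(x)$ is heavy. By Theorem~\ref{thm:exp}, the vectors in $\Z^s$ that are not heavy have total probability at most $\varepsilon^{\gamma/2}(16/\gamma)^s$. Therefore
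\[
|\E F\one_R|\le|\E F\Psi|+\E(\one_R-\Psi)\le3^s\sqrt\varepsilon+(16/\gamma)^s\varepsilon^{\gamma/2}\le(19/\gamma)^s\varepsilon^{\gamma/2}.\qedhere
\]
\end{proof}

\section{Restrictions of deep circuits with few wires}

To treat bits and group elements together, we divide the input nodes of a circuit into $n$ \emph{positions}. A position is a single node for Boolean inputs, and is the set of nodes encoding one letter in Theorem~\ref{thm:groups}.

\begin{definition}[Local substitutions]
Let $L$ be a set of positions. A \emph{substitution local to $L$} is a map $u\mapsto x(u)$ from some cube $\pmo^m$, $m\ge1$, to the inputs of the circuit, with the following properties. Each position outside $L$ is constant, and each position in $L$ is a function of a single variable $u_j$. Different positions may use the same variable.
\end{definition}

This section proves the following statement. From here on $\Delta=(D+1)^{2d}$ whenever a circuit is under discussion, and $c$ is a sufficiently large absolute constant.

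\begin{prop}\label{prop:core}
Let $d\ge2$, let $w\ge2^{c\Delta}$ be an integer, and let $n\ge M=A_{d+1}(18w)$. Let $C$ be a circuit of depth $d$ and degree $D$ with $n$ positions and at most $W=wn$ wires. Then there are a number $K\ge w$ with $K^7\le M$, and a set $L$ of at least $W/K$ positions, such that
\[
\bigl|\E_u\,C(x(u))F(u)\bigr|\le2^{W/K^2}\corr_\Delta(F)^{\gamma/2}
\]
for every substitution local to $L$ and every function $F$ with $|F|\le1$.
\end{prop}

\paragraph{Isolating the inputs.} Consider a directed multigraph whose vertices are inputs, at level $0$, and gates, at levels $1,\dots,t$. Every edge goes from a lower level to a higher one. A set $H$ of gates \emph{isolates} a set $L$ of inputs if every gate outside $H$ can be reached from at most one member of $L$ by paths that avoid $H$. The next lemma is a variant of the superconcentrator lemmas of~\cite{DDPW,Pud,KPT}, and is proved by the same pigeonhole argument on degrees.

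\begin{lemma}\label{lem:iso}
Let $w\ge8$ be an integer and $W>0$. Suppose that such a graph has at most $W$ edges and at least $W/w$ inputs. Then for some $K$ with $w\le K\le A_{t+2}(17w)$, there is a set of at most $tW/K^7$ gates that isolates a set of at least $W/K$ inputs.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$ take $K=w$. For $t\ge1$ write $A=A_{t+1}$, and put
\[
b_0=w,\qquad b_{i+1}=A(17b_i^4)^7 .
\]
For some $i<4w$, at most $W/(4w)$ edges enter level-one gates whose in-degree lies in $(b_i,b_{i+1}]$. Call these gates \emph{medium}. Call the other level-one gates \emph{small} or \emph{large}, according as their in-degree is at most $b_i$ or more than $b_{i+1}$.

Discard the inputs that feed a medium gate and the inputs of out-degree more than $4w$. At least $W/(2w)$ inputs remain. Each of them shares a small gate with at most $4w(b_i-1)$ others. So we can greedily choose a set $L_1$ of at least $W/(8w^2b_i)\ge W/b_i^4$ remaining inputs, no two of which feed the same small gate.

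Delete the inputs outside $L_1$ and the large gates. Each remaining level-one gate is fed by at most one member of $L_1$. If there is such a member, move the tails of the gate's outgoing edges to it. Then delete the gate. The new graph has $t-1$ levels of gates and at most $W$ edges. Apply the induction hypothesis to it, with $b_i^4$ in place of $w$. We obtain $K$ with $b_i^4\le K\le A(17b_i^4)$, and a set $H'$ of at most $(t-1)W/K^7$ gates that isolates a set $L\subseteq L_1$ of size at least $W/K$.

Let $H$ consist of $H'$ and the large gates. There are at most $W/b_{i+1}\le W/K^7$ large gates. A path from $L$ to a gate above level one that avoids $H$ yields a path in the new graph, with the same ends, that avoids $H'$. Hence $H$ isolates $L$.

It remains to bound $K$. We have $A(y)\ge2^y$, and also $17y^4\le2^{2^y}$ for $y\ge8$ and $y^7\le2^y$ for $y\ge37$. Thus $b_{j+1}\le A^{(4)}(b_j)$ for every $j$, and
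\[
K\le b_{4w}\le A^{(16w)}(w)\le A^{(17w)}(1)=A_{t+2}(17w).\qedhere
\]
\end{proof}

We apply this lemma to a circuit by merging the nodes of each position into one input. The level of a gate is the length of a longest path that ends in it. We call the gates of $H$ \emph{hubs}.

\paragraph{Cells.} The values of the hubs may determine the entire input. However, the rest of the circuit examines these values through a limited number of sign tests, and the tests have few joint outcomes. We count the outcomes level by level, as in~\cite{BMM}. We use Warren's theorem~\cite{War} in the form given in~\cite{GJ}: if $N\ge r$, then $N$ real polynomials of degree at most $\Delta$ in $r$ variables have at most $(8e\Delta N/r)^r$ sign patterns in $\{-,0,+\}^N$.

\begin{lemma}\label{lem:cells}
Let $C$ have depth $d$, degree $D$ and at most $W$ wires. Let $H$ be a set of $r$ gates that contains the output gate and isolates $L$. Fix a substitution local to $L$, and put $Q=(16e\Delta W/r)^{dr}$. Then $\pmo^m$ can be partitioned into at most $Q$ cells such that:
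\begin{enumerate}
\item $C(x(u))$ is constant on each cell;
\item each cell is the set of points satisfying some list of at most $2W$ conditions of degree $\Delta$;
\item for each such list, the vector of truth values of its conditions takes at most $Q$ values on $\pmo^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_{g,0},P_{g,1}$ be the two polynomials of gate $g$, and let $z(u)\in\R^H$ be the vector of pre-activations of the hubs on input $x(u)$.

For $z\in\R^H$ and $a\in\pmo$, run the circuit on input $x(a,\dots,a)$, but overwrite the pre-activation of each hub $h$ by $z_h$. Let $\varphi_{g,a}(z)$ be the pre-activation of gate $g$ in this run; thus $\varphi_{h,a}(z)=z_h$ for a hub. There are at most $2W$ functions $\varphi_{g,a}$. Each depends only on the coordinates $z_h$ whose level is at most that of $g$. Since $H$ isolates $L$, for every gate $g$ there is an index $j(g)$ such that
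\begin{equation}\label{eq:pre}
\text{the pre-activation of $g$ on input $x(u)$ equals }\varphi_{g,u_{j(g)}}(z(u)).
\end{equation}
Indeed, if $g$ is not a hub, then once the hub values are given it depends on at most one position in $L$. If it depends on none, or if $g$ is a hub, any index will do.

Define the \emph{pattern} of $z$ to be the bit vector $(\one[\varphi_{g,a}(z)>0])_{g,a}$. For a pattern $\beta$, define $\varphi^\beta_{g,a}$ in the same way as $\varphi_{g,a}$, except that each gate $g'$ applies the polynomial $P_{g',\beta_{g',a}}$ whatever the sign of its pre-activation. Then $\varphi^\beta_{g,a}$ is a polynomial in $z$ of degree at most $D^d$, and it is determined by the bits of $\beta$ at levels below $g$. It equals $\varphi_{g,a}$ at every $z$ whose pattern agrees with $\beta$ at those levels. By induction on the level,
\begin{equation}\label{eq:pattern}
z\text{ has pattern }\beta\iff\one[\varphi^\beta_{g,a}(z)>0]=\beta_{g,a}\text{ for all }g,a .
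\end{equation}
Moreover, by Warren's theorem, the bits below a given level can be extended to that level in at most $(16e\Delta W/r)^r$ ways. So at most $Q$ patterns occur.

The cells are the sets $R_\beta=\{u:z(u)\text{ has pattern }\beta\}$. The output gate is a hub and an LTF gate, which gives property 1.

For property 2, fix $\beta$. Consider a modified circuit, run on input $x(u)$, in which gate $g$ maps its pre-activation $t$ to
\[
\sum_{a\in\pmo}\frac{1+a\,u_{j(g)}}2\,P_{g,\beta_{g,a}}(t).
\]
Let $Z^\beta(u)\in\R^H$ be the vector of its hub pre-activations. Each input node is an affine function of $u$. By induction, the values at level $\ell$ are polynomials in $u$ of degree at most $(D+1)^\ell$. So the coordinates of $Z^\beta$ have degree at most $(D+1)^d$.

We claim that if either $z(u)$ or $Z^\beta(u)$ has pattern $\beta$, then $z(u)=Z^\beta(u)$. Suppose that the original and the modified circuit have the same pre-activations and values below level $\ell$. Then they have the same pre-activations at level $\ell$. So $z(u)$ and $Z^\beta(u)$ agree on the hubs of level at most $\ell$, and $\varphi_{g,a}(z(u))=\varphi_{g,a}(Z^\beta(u))$ for every $g$ at level $\ell$. Under either hypothesis, this number is positive exactly when $\beta_{g,a}=1$. By~\eqref{eq:pre}, gate $g$ applies the same polynomial in the two circuits. So they have the same values at level $\ell$, and the claim follows by induction.

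Consequently $u\in R_\beta$ if and only if $Z^\beta(u)$ has pattern $\beta$. By~\eqref{eq:pattern}, the cell $R_\beta$ is defined by the conditions
\[
\one\bigl[\varphi^\beta_{g,a}(Z^\beta(u))>0\bigr]=\beta_{g,a}.
\]
They have degree at most $D^d(D+1)^d\le\Delta$, which gives property 2. Their truth values are determined by the signs of the polynomials $\varphi^\beta_{g,a}$ at a point of $\R^H$. So Warren's theorem gives property 3.
\end{proof}

\paragraph{Reducing the number of conditions.} A cell is defined by up to $2W$ conditions, far too many for Theorem~\ref{thm:ptf}. Property 3 lets us use far fewer at a time, by combining an $\varepsilon$-net~\cite{HW} with inclusion--exclusion.

\begin{lemma}\label{lem:net}
Let $e_1,\dots,e_N$ be $\{0,1\}$-valued functions on a set, and suppose that the vector $(e_1,\dots,e_N)$ takes at most $Q$ values. For every integer $t\ge1$ there is a nonempty $I\subseteq[N]$ with $|I|\le1+(N/t)\ln Q$ such that
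\[
\prod_{i=1}^Ne_i=\sum_{T\subseteq[N],\ |T|\le t}(-1)^{|T|}\prod_{i\in I}e_i\prod_{i\in T}(1-e_i).
\]
\end{lemma}

\begin{proof}
Draw $1+\lfloor(N/t)\ln Q\rfloor$ indices independently and uniformly. If a vector has more than $t$ zeros, the probability that the sample misses all of them is less than $1/Q$. So some sample $I$ contains a zero of every value of $(e_1,\dots,e_N)$ that has more than $t$ zeros.

At a point where $e_i=0$ for some $i\in I$, both sides vanish. At any other point the set $Y=\{i:e_i=0\}$ has size at most $t$. The right side is then $\sum_{T\subseteq Y}(-1)^{|T|}$, which is $1$ if $Y$ is empty and $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Apply Lemma~\ref{lem:iso} to the circuit without its output gate, which has $d-1$ levels of gates. We obtain $L$ and $K$ with $w\le K\le A_{d+1}(17w)$. Since $A_d(y)\ge2^y$, we have
\[
K^7\le2^K\le A_{d+1}(17w+1)\le M\le W.
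\]
After adding the output gate there are $r\le dW/K^7$ hubs.

Fix a substitution local to $L$ and apply Lemma~\ref{lem:cells}. The function $(16e\Delta W/r)^r$ increases with $r$ in the relevant range. Since $d\le\Delta\le\log K$ and $K$ is large,
\[
\log Q\le\frac{d^2W}{K^7}\log(16e\Delta K^7)\le\frac W{K^6}.
\]
Apply Lemma~\ref{lem:net} to each cell with $t=\lceil W/K^3\rceil\le2W/K^3$. Then $|I|\le1+2K^3\ln Q\le3W/K^3$, and there are at most $(2eW/t)^t\le(2eK^3)^{2W/K^3}$ sets $T$.

We have thus written $C(x(u))$ as a sum, with coefficients $\pm1$, of at most $Q\,(2eK^3)^{2W/K^3}$ indicator functions. Each is the indicator of a set defined by at most $5W/K^3$ conditions of degree $\Delta$. By Theorem~\ref{thm:ptf},
\[
\bigl|\E_u\,C(x(u))F(u)\bigr|\le2^{W/K^6}\,(2eK^3)^{2W/K^3}\,(19/\gamma)^{5W/K^3}\,\corr_\Delta(F)^{\gamma/2}.
\]
Since $\log(1/\gamma)=O(\Delta)=O(\log K)$, the product of the first three factors is $2^{O(W\log K/K^3)}$, with an absolute implied constant. This is at most $2^{W/K^2}$ when $c$ is large.
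\end{proof}

\section{Lower bounds against word problems (Proof of Theorems~\ref{thm:main} and~\ref{thm:groups})}

It remains to place, on an arbitrary set of positions, a function that has small correlation with polynomial phases. We use the standard computation for the generalized inner product~\cite{BNS,VW}. Put $\kappa=\gamma4^{-k}/2$, so that $\kappa=2^{-O(\Delta)}$.

\begin{lemma}\label{lem:blocks}
Let $u=(u_1,\dots,u_B)$ with $u_b=(u_{b,1},\dots,u_{b,k})\in\pmo^k$, and let $F(u)=\prod_b\phi_b(u_b)$ with $|\phi_b|=1$. Put $\theta_b=\prod_{v\in\pmo^k}\phi_b(v)^{v_1\cdots v_k}$. Then
\[
\corr_\Delta(F)^{\gamma/2}\le\exp\Bigl(-\kappa\sum_b(1-\operatorname{Re}\theta_b)\Bigr).
\]
\end{lemma}

\begin{proof}
Give $u_{b,t}$ the colour $t$, and apply~\eqref{eq:cs} to $Fe^{iq}$. The phase $q$ cancels by~\eqref{eq:box}, and the expectation factors over the blocks. The factor of block $b$ is $1$ unless the two points spanning the box differ in all $k$ coordinates of that block. This happens with probability $2^{-k}$, and the factor is then $\theta_b$ or $\overline{\theta_b}$ with equal probability. Hence
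\[
|\E Fe^{iq}|^{2^k}\le\prod_b\bigl(1-2^{-k}(1-\operatorname{Re}\theta_b)\bigr),
\]
and the lemma follows from $1-t\le e^{-t}$.
\end{proof}

Let $\zeta=e^{2\pi i/3}$.

\begin{lemma}\label{lem:embed}
Let $L\subseteq[n]$ and $B=\lfloor|L|/(2k)\rfloor\ge1$. There is a random substitution local to $L$ such that $x(u)$ is uniform in $\pmo^n$ for every fixed $u$, and the function $F(u)=\zeta^{S(x(u))}$ satisfies
\[
\E\,\corr_\Delta(F)^{\gamma/2}\le e^{-\kappa B/4},
\]
where the expectation is over the substitution.
\end{lemma}

\begin{proof}
Divide the first $2kB$ members of $L$ into $B$ consecutive blocks of size $2k$, and choose $y\in\pmo^n$ uniformly. If block $b$ consists of $i_1<\dots<i_{2k}$, set
\[
x_{i_t}=y_{i_t}u_{b,t},\qquad x_{i_{k+t}}=y_{i_{k+t}}u_{b,t}\qquad(1\le t\le k).
\]
Set $x_i=y_i$ at all other positions. Clearly $x(u)$ is uniform for every $u$.

The products $\pi_i=y_1\cdots y_i$ are independent uniform signs. Each variable occurs exactly twice in its block, so $x_1\cdots x_i$ is $\pi_i$ times a multilinear monomial in the variables of at most one block. This monomial is $u_{b,1}\cdots u_{b,k}$ exactly when $i_k\le i<i_{k+1}$ for block $b$. So $F$ has the form in Lemma~\ref{lem:blocks}, with
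\[
\theta_b=\zeta^{2^kc_b},\qquad c_b=\sum_{i_k\le i<i_{k+1}}\pi_i .
\]
The sums $c_b$ are independent. By conditioning on all but one term, each is divisible by $3$ with probability at most $\frac12$. When it is not divisible by $3$, we have $1-\operatorname{Re}\theta_b=\frac32\ge1$. The expectation is therefore at most $\bigl((1+e^{-\kappa})/2\bigr)^B\le e^{-\kappa B/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the precise statement. Take $K$ and $L$ from Proposition~\ref{prop:core}. Since $W/K\ge K^6\ge2k$, the number of blocks in Lemma~\ref{lem:embed} is $B\ge W/(4kK)$. Average the bound of Proposition~\ref{prop:core} over the random substitution. This gives
\[
\bigl|\E_x\,C(x)\zeta^{S(x)}\bigr|\le2^{W/K^2}\exp\Bigl(-\frac{\kappa W}{16kK}\Bigr)\le2^{-W/K^2}\le2^{-wn/M},
\]
because $K\ge2^{c\Delta}\ge32k/\kappa$ and $K^2\le M$. Now $f_n=\frac13(-1+2\zeta^S+2\zeta^{-S})$, so
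\[
\PP[C=f_n]=\tfrac12+\tfrac12\E[Cf_n]\le\tfrac23+\tfrac23\bigl|\E\,C\zeta^S\bigr|\le\tfrac23+2^{-wn/M}.
\]

For the first statement take $w=\lfloor\alpha_{d+1}(n)/19\rfloor$. For large $n$ we have $w\ge2^{c\Delta}$, $w\ge\alpha_{d+1}(n)/20$ and $18w+1<\alpha_{d+1}(n)$. The last inequality gives $2^M\le A_{d+1}(18w+1)<n$. So $M\le\log n$, and the precise statement applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
For the lower bound on the depth, let $d=\alpha(n)-3$, $D=1$ and $w=\lceil2^{c\Delta}\rceil$. Then $w\to\infty$ as $n\to\infty$, and $w$ is only doubly exponential in $d$. So for large $n$ we have $18w\le A_3(d+1)\le A_{d+2}(d+1)$, and hence $M\le A_{d+2}(d+2)<n$. By Theorem~\ref{thm:main}, no circuit of depth $d$ with at most $wn$ wires computes $f_n$. The remaining assertions follow from Theorem~\ref{thm:main}, Proposition~\ref{prop:upper} and the fact that $\alpha_{d+2}(n)=o(\alpha_{d+1}(n))$ for fixed $d$.
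\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
A local substitution does not increase the degree of a polynomial. So Lemma~\ref{lem:embed} with $L=[n]$ gives $\corr_\Delta(\zeta^S)\le\E\corr_\Delta(F)\le2^{-\Omega_\Delta(n)}$. A tree of depth $s$ has at most $2^s$ leaves, each defined by at most $s$ conditions. By Theorem~\ref{thm:ptf}, its correlation with $\zeta^S$ is at most $(38/\gamma)^s2^{-\Omega_\Delta(n)}$. We conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

For general groups we use two familiar devices. These are the simulation of AND by commutators~\cite{BST,RTT} and Kilian's randomization of a word~\cite{Kil}.

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
Take $w=\lfloor\alpha_{d+1}(n)/19\rfloor$ as before, so that $M\le\log n$, and take $K$ and $L$ from Proposition~\ref{prop:core}. Write $a(y)=\E[C(x)\mid x_1\cdots x_n=y]$.

Let $g=[\cdots[[g_1,g_2],g_3],\dots,g_k]$ be an iterated commutator, and let $q$ be its order. Written out, $g$ is a word of length less than $2^{k+1}$ in the letters $g_t^{\pm1}$. Given $v\in\pmo^k$, replace $g_t$ by the identity whenever $v_t=-1$. The resulting word has product $g$ if $v=(1,\dots,1)$, and has product $1$ otherwise.

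Place $B=\lfloor|L|/2^{k+1}\rfloor\ge W/(2^{k+2}K)$ copies of this word one after another on the members of $L$, using $v=u_b$ in copy $b$. Put the identity at all other positions. This gives a word $x'(u)$ with product $g^{\nu(u)}$, where $\nu(u)$ is the number of $b$ with $u_b=(1,\dots,1)$.

Fix $y\in G$. Let $h_0=1$ and $h_n=y$, let $h_1,\dots,h_{n-1}$ be independent and uniform in $G$, and put $x_i(u)=h_{i-1}^{-1}x_i'(u)h_i$. For fixed $h$ this is a substitution local to $L$. For fixed $u$ the word $x(u)$ is uniform among the words with product $g^{\nu(u)}y$.

Let $\xi\ne1$ be a $q$-th root of unity, so that $1-\operatorname{Re}\xi\ge|G|^{-2}$. Lemma~\ref{lem:blocks} applies to $F=\xi^\nu$ with $\theta_b=\xi$. Together with Proposition~\ref{prop:core}, averaged over $h$, it shows that
\[
\bigl|\E_u\,a(g^{\nu(u)}y)\,\xi^{\nu(u)}\bigr|\le\varepsilon
\quad\text{and}\quad
\bigl|\E_u\,\xi^{\nu(u)}\bigr|\le\varepsilon,
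\qquad\text{where }\varepsilon=2^{W/K^2}e^{-\kappa B/|G|^2}.
\]
Since $K\ge w\to\infty$, we have $\varepsilon\le2^{-W/K^2}\le2^{-wn/\log n}$ for large $n$.

Expand $a(g^jy)=\sum_{\eta^q=1}c_\eta\eta^j$, where $|c_\eta|\le1$. The two bounds above, which hold for every $\xi\neq 1$, give $|c_\eta|\le q\varepsilon$ for every $\eta\ne1$. Hence $|a(gy)-a(y)|\le2q^2\varepsilon$.

The commutators $g$ generate the $k$-th term of the lower central series, which contains $G_\infty$. So every element of $G_\infty$ is a product of at most $|G|$ of them. If $y'y^{-1}\in G_\infty$, it follows that $|a(y')-a(y)|\le2|G|^3\varepsilon$. This is at most $2^{-n/\log n}$ for large $n$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 45, 1992.

\bibitem{BST} D.~A.~M. Barrington, H.~Straubing, and D.~Th\'erien. Non-uniform automata over groups. \emph{Information and Computation}, 89, 1990.

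\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 1998.

\bibitem{CFL} A.~K. Chandra, S.~Fortune, and R.~Lipton. Unbounded fan-in circuits and associative functions. \emph{J. Comput. Syst. Sci.}, 30, 1985.

\bibitem{CGPT} A.~Chattopadhyay, N.~Goyal, P.~Pudl\'ak, and D.~Th\'erien. Lower bounds for circuits with $\mathrm{MOD}_m$ gates. In \emph{FOCS}, 2006.

\bibitem{CSS} R.~Chen, R.~Santhanam, and S.~Srinivasan. Average-case lower bounds and satisfiability algorithms for small threshold circuits. \emph{Theory of Computing}, 14, 2018.

\bibitem{DDPW} D.~Dolev, C.~Dwork, N.~Pippenger, and A.~Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. In \emph{STOC}, 1983.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

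\bibitem{GT} H.~D. Gr\"oger and G.~Tur\'an. On linear decision trees computing Boolean functions. In \emph{ICALP}, 1991.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.

\bibitem{IPS} R.~Impagliazzo, R.~Paturi, and M.~E. Saks. Size--depth tradeoffs for threshold circuits. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{KKL} V.~Kabanets, D.~M. Kane, and Z.~Lu. A polynomial restriction lemma with applications. In \emph{STOC}, 2017.

\bibitem{KW} D.~M. Kane and R.~Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In \emph{STOC}, 2016.

\bibitem{Kil} J.~Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.

\bibitem{KPT} M.~Kouck\'y, P.~Pudl\'ak, and D.~Th\'erien. Bounded-depth circuits: separating wires from gates. In \emph{STOC}, 2005.

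\bibitem{KM} N.~Krishnan and E.~Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

\bibitem{LF} R.~E. Ladner and M.~J. Fischer. Parallel prefix computation. \emph{J. ACM}, 27, 1980.

\bibitem{LRWW} J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem{LAGKZ} B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy, and C.~Zhang. Transformers learn shortcuts to automata. In \emph{ICLR}, 2023.

\bibitem{Maa} W.~Maass. Bounds for the computational power and learning complexity of analog neural nets. \emph{SIAM J. Comput.}, 26, 1997.

\bibitem{MB} A.~Mukherjee and A.~Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

\bibitem{Nis} N.~Nisan. The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H os is Eighty}, vol.~1, 1993.

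\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Pud} P.~Pudl\'ak. Communication in bounded depth circuits. \emph{Combinatorica}, 14, 1994.

\bibitem{RTT} J.-F. Raymond, P.~Tesson, and D.~Th\'erien. An algebraic approach to communication complexity. In \emph{ICALP}, 1998.

\bibitem{Saf} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{VRPS} G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. In \emph{COLT}, 2021.

\bibitem{Vio} E.~Viola. The communication complexity of addition. \emph{Combinatorica}, 35, 2015.

\bibitem{VW} E.~Viola and A.~Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. \emph{Theory of Computing}, 4, 2008.

\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

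\bibitem{Wil} R.~Williams. Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. In \emph{CCC}, 2018.

\bibitem{ZL} H.~Zhou and J.~Li. ScaleShift: base-two wire lower bounds for threshold circuits. arXiv:2612.00239, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

Passing between $\pmo$ and $\{0,1\}$ is an affine change that can be absorbed in the weights. So let the inputs be $y_1,\dots,y_s\in\{0,1\}$. One ReLU gate with $s$ wires computes $t=\sum_jy_j$. A further $s$ gates, with one wire each, compute $\max\{0,t-j\}$ for $j=0,\dots,s-1$. Every function of $t\in\{0,\dots,s\}$ is an affine combination of these values. A last gate with $s$ wires therefore outputs any desired Boolean function of $t$. It may be taken to be a ReLU gate with values in $\{0,1\}$, or an LTF gate. \qed

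\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The following recursion is of the kind introduced in~\cite{CFL}.

\begin{claim}\label{cl:prefix}
For all $i,n\ge1$, the $n$ prefix parities of $n$ bits are computed by a circuit of XOR gates of unbounded fan-in, with depth $2i-1$ and at most $(3i-1)\,n\,\alpha_i(n)$ wires.
\end{claim}

\begin{proof}
For $i=1$, compute each prefix parity directly. This uses $n(n+1)/2\le2n\alpha_1(n)$ wires.

Assume the claim for $i$, and let $n\ge2$; the case $n=1$ is trivial. Put $n_0=n$ and $n_{j+1}=\alpha_i(n_j)$. The first index at which this sequence reaches $1$ is $\ell=\alpha_{i+1}(n)$. The interval $[n]$ is the only block of order $0$. Split each block of order $j<\ell$, from the left, into blocks of order $j+1$ and length $n_{j+1}$, the last of which may be shorter.

Consider a block of order $j<\ell$ and length $s\le n_j$. It has $q\le s/n_{j+1}$ sub-blocks of full length. Compute their parities from the inputs with at most $s$ wires. Then compute the prefix parities of these $q$ bits by induction, with at most $(3i-1)q\,\alpha_i(n_j)\le(3i-1)s$ wires. Over all blocks of all orders this takes at most $3i\,n\ell$ wires.

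The blocks of order $\ell$ are single positions. So the prefix ending at position $p$ is the disjoint union of $\{p\}$ and, for each $j<\ell$, the full sub-blocks that precede the one containing $p$ within its block of order $j$. Its parity is an XOR of at most $\ell+1$ values that are already available. In total we use at most $3in\ell+n(\ell+1)\le(3i+2)n\ell$ wires, and the depth has grown by $2$.
\end{proof}

The function $f_n$ is a symmetric function of the $n$ prefix parities of its input. Apply Lemma~\ref{lem:sym} to this symmetric function and to each XOR gate in Claim~\ref{cl:prefix}. The result has depth $3(2i-1)+3=6i$ and at most $3(3i-1)n\alpha_i(n)+3n\le9i\,n\,\alpha_i(n)$ wires.

For the second assertion take $i=\alpha(n)$, so that $\alpha_i(n)\le i$, and cut the input into intervals of length $i^2$. Compute the prefix parities inside all the intervals with $O(n)$ wires and depth $O(\log i)$, by~\cite{LF}. Apply Claim~\ref{cl:prefix} to the parities of the $\lfloor n/i^2\rfloor$ full intervals, which costs at most $3n$ wires. Every prefix parity of the input is now an XOR of at most two available values. Applying Lemma~\ref{lem:sym} as before gives a ReLU circuit with $O(n)$ wires and depth $O(\alpha(n))$. \qed

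\end{document}
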